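# On the Synchronization Cost of Distributed Optimization of Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graphical model is split among processors along a separator of $k$ variables, its Bethe free energy can be minimized by alternating local optimization with exchanges on the separator. We determine how much synchronization this requires. A partially synchronized descent reaches root-mean-square residual $\varepsilon$ in $O(\varepsilon^{-2})$ rounds, whatever the sizes of the parts. Once $k\ge C_0\log^2(1/\varepsilon)$, no randomized protocol does better, even with unlimited computation and $\exp(ck/\log(1/\varepsilon))$ bits of communication. The total number of bits needed is $k\varepsilon^{-2}$ up to logarithmic factors. Across just four binary variables, a Bethe stationary point costs exponentially more communication than exact inference. The proof also shows that gradient descent is optimal for finding stationary points of smooth functions already in dimension $O(\log^2(1/\varepsilon))$.

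## 1 Introduction

The Bethe approximation replaces inference in a graphical model by a nonconvex optimization problem, whose stationary points are the fixed points of Belief Propagation (BP) (Yedidia, Freeman, & Weiss 2005). Since BP may oscillate, many convergent alternatives have been designed. They include Unified Propagation and Scaling (Teh & Welling 2001), double-loop algorithms (Yuille 2002; Heskes 2006), a gradient method with a polynomial iteration bound on sparse graphs (Shin 2012), and a Bregman splitting method (Khoo, Tang, & Toh 2025).

Large models are handled by partitioning the graph among processors (Gonzalez et al. 2009). Su analyzed the convex relaxation method, which repeatedly fixes the marginals of a *condition set* and solves the convex problem that remains (Su 2010). He observed that if the condition sets are separators, only their marginals need to be synchronized. This makes one iteration cheap. It leaves open how many synchronizations are needed, and whether some entirely different method could manage with far fewer.

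We answer this question when each processor holds the potentials of its own part. Let $k$ be the size of the separator and $\varepsilon$ the residual allowed on it.

* **Rounds.** $O(\varepsilon^{-2})$ rounds suffice (Proposition 3.1). If $k\ge C_0\log^2(1/\varepsilon)$, every randomized protocol needs $\Omega(\varepsilon^{-2})$ rounds unless it sends $\exp(\Omega(k/\log(1/\varepsilon)))$ bits (Theorem 5.2).
* **Bits.** In the same range, the total communication lies between $\Omega(k\varepsilon^{-2}/\log(1/\varepsilon))$ and $O(k\varepsilon^{-2}\log(1/\varepsilon))$ (Corollary 5.3).
* **Small separators.** For $k=4$, exact inference needs $O(\log(1/\varepsilon))$ bits, while the Bethe problem needs $\varepsilon^{-\Omega(1)}$ (Theorem 5.4).

Earlier lower bounds do not give these results. Carmon et al. proved that finding an $\varepsilon$-stationary point of a smooth function takes $\Omega(\varepsilon^{-2})$ gradient queries, in dimension polynomial in $1/\varepsilon$ (Carmon et al. 2020). In any fixed dimension the exponent 2 can be improved (Bubeck & Mikulincer 2020). Round lower bounds of order $\varepsilon^{-2}$ are known for distributed algorithms confined to the spans or supports of earlier gradients (Sun & Hong 2019; Lu & De Sa 2021). Their hard functions have short descriptions, which an unrestricted protocol could send in one round. For unrestricted protocols, there are lower bounds on the bits needed for local search and for equilibria of potential games (Babichenko, Dobzinski, & Nisan 2019; Babichenko & Rubinstein 2020). Theorem 5.4 is close in spirit to the latter. We know of no earlier tight bound on rounds for unrestricted protocols, even for general smooth nonconvex functions.

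Our proof has three steps. The first is a lower bound for a variant of pointer chasing (Nisan & Wigderson 1993), using the cut-and-paste property of Hellinger distance (Bar-Yossef et al. 2004). The second embeds this problem in a sum of two smooth functions. As in Carmon et al., each stage of a chain unlocks the next. However, we store only logarithmically many checkpoints, an idea from reversible pebbling (Bennett 1989; Hubáček & Yogev 2020). We give the checkpoints geometrically graded amplitudes, so that nothing is lost in the exponent. The third step realizes any pair of smooth functions as the two halves of a Bethe free energy.

Section 2 states the problem and Section 3 proves the upper bound. Section 4 carries out the first two steps. Section 5 carries out the third and proves the main theorems. Section 6 discusses their scope.

## 2 Bethe Approximation across a Separator

We consider pairwise Markov random fields on a graph $(V,E)$, with finite alphabets and strictly positive potentials $\psi_v,\psi_e$. A pseudo-marginal vector $q$ consists of distributions $q_v$ and $q_e$ that agree under marginalization. Its Bethe free energy is

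$$F(q)=-\sum_{v}\big[H(q_v)+\mathbb E_{q_v}\log\psi_v\big]+\sum_{e=uv}\big[\mathrm{KL}(q_e\|q_u\otimes q_v)-\mathbb E_{q_e}\log\psi_e\big],$$

where $H$ is entropy. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

**Theorem 2.1** (Yedidia, Freeman, & Weiss 2005). *A positive pseudo-marginal vector is a stationary point of $F$ under the normalization and consistency constraints if and only if it is the belief vector of a BP fixed point with positive messages.*

Let $\mathcal S\subset V$ be a separator. The other vertices are divided among a fixed number of processors, with no edge between different parts.

**Assumption 2.2.** *The separator is an independent set of $k$ spins $\sigma_i\in\{\pm1\}$ with $\psi_i=1$. An edge $e$ joining spin $i$ to a variable in state $\tau$ has potential $\exp(\sigma_iJ_e(\tau))$, and $\sum_{e\ni i}\max_\tau|J_e(\tau)|\le\beta$ for every $i$.*

Positive potentials at a spin can always be put in this form for some $\beta$. No bound is placed on the sizes of the parts or on the potentials inside them. We write $x_i=\mathbb E_{q_i}\sigma_i$, and $H(x_i)$ for the entropy of $q_i$.

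**Definition.** A positive pseudo-marginal vector is an *$\varepsilon$-solution* if it is a stationary point of $F(q)-\langle\rho,x\rangle$ for some $\rho\in\mathbb R^k$ with $|\rho|\le\varepsilon\sqrt k$.

Thus the equations inside each part hold exactly, as they do after an exact subproblem solve in the convex relaxation method. The vector $\rho$ is the remaining gradient on the separator. We take $\varepsilon\le1/2$.

Each processor knows the graph, the alphabets, and the potentials of the vertices and edges that meet its part. In a *round*, every processor broadcasts a self-delimiting string of bits. Computation and shared randomness are free. A protocol solves the problem if, on every input, with probability at least $1/2$, a designated processor learns the vector $x$ of some $\varepsilon$-solution. Rounds and bits are counted in the worst case.

Exact inference provides a benchmark.

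**Proposition 2.3.** *After one round and $O(2^k\log((\beta k+1)/\varepsilon))$ bits, each processor can compute the true marginals of its part and of $\mathcal S$ within a factor $1\pm\varepsilon$.*

*Proof.* Summing out one part leaves a function of $\sigma\in\{\pm1\}^k$ whose logarithm varies by at most $2\beta k$. Each processor broadcasts these $2^k$ logarithms, up to a common additive constant, with error a small multiple of $\varepsilon$. □

## 3 Partially Synchronized Descent

Fix the marginal $q_v$ of a neighbor $v$ of spin $i$, and let $I_e(x_i)$ be the term of $e=iv$ in $F$, minimized over $q_e$. Put $\Psi(h)=\mathbb E_{q_v}\log2\cosh(h+J_e(\tau))$. Then $I_e=H+\Psi^*$, where $\Psi^*$ is the convex conjugate. If $h$ solves $x_i=\mathbb E_{q_v}\tanh(h+J_e(\tau))$, then

$$u_e:=-I_e'(x_i)=\operatorname{atanh}x_i-h,\qquad |u_e|\le\max|J_e|.$$

The derivative of the free energy in $x_i$ is therefore

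$$\rho_i=\operatorname{atanh}x_i-\sum_{e\ni i}u_e.\tag{1}$$

**Procedure 1** Partially synchronized descent

```
input: accuracy ε, constant Λ.
x ← 0.
loop
  Each processor minimizes F over its part, with x fixed.
  For each spin i, it broadcasts the rounded sum of its u_e.
  All form ρ̃ from (1), with |ρ̃_i − ρ_i| ≤ ε/4.
  if |ρ̃| ≤ (3/4)ε√k then stop.
  x ← x − ρ̃/Λ.
end loop
```

The local minimization is global. It is a convex problem when the parts are forests, which is Su's setting.

**Proposition 3.1.** *For a suitable $\Lambda=\Lambda(\beta)$, Procedure 1 stops at an $\varepsilon$-solution after $O_\beta(\varepsilon^{-2})$ rounds of $O_\beta(k\log(1/\varepsilon))$ bits each.*

*Proof.* Once the edge marginals are minimized out, the edge terms have bounded derivatives in the vertex marginals, while entropy has infinite slope at the boundary. Hence the local minimizers are positive (see also Su 2010, Proposition 3.4). They are stationary for $F-\langle\rho,x\rangle$, and the stopping rule ensures $|\rho|\le\varepsilon\sqrt k$.

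Consider the interval $|\operatorname{atanh}x_i|\le\beta+1$, on which $|\rho_i|\le2\beta+1$. We have $I_e''=1/\Psi''(h)-\cosh^2(\operatorname{atanh}x_i)$. Here $\Psi''(h)$ is an average of $\operatorname{sech}^2$ at points within $2\max|J_e|$ of $\operatorname{atanh}x_i$. So $\sum_{e\ni i}|I_e''|\le2\beta\sinh(6\beta+2)$. Choose $\Lambda$ at least $\cosh^2(\beta+1)+2\beta\sinh(6\beta+2)$, and so large that

$$(2\beta+2)/\Lambda\le\tanh(\beta+1)-\tanh(\beta+\tfrac12).$$

When $|\operatorname{atanh}x_i|>\beta+\frac12$, the step points toward zero. Hence the iterates stay in the interval.

With the other vertex marginals fixed, the objective is separable in $x$ and its second derivatives are at most $\Lambda$. A step therefore lowers it by at least

$$\frac{|\rho|^2-|\rho-\tilde\rho|^2}{2\Lambda}\ge\frac{3\varepsilon^2k}{32\Lambda}.$$

The next local minimization can only lower it further. Let $\Phi(x)$ be the minimum of $F$ given $x$. Starting from a minimizer at $x$ and moving $x$ to $0$ shows $\Phi(0)-\Phi(x)\le(2\beta+1)k$. This bounds the number of steps. □

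When the parts are forests, both $\mathcal S$ and $V\setminus\mathcal S$ are condition sets. Su's method with these two sets replaces the step on $x$ by an exact minimization. That gains at least as much and leaves $|\operatorname{atanh}x_i|\le\beta$. So it also reaches an $\varepsilon$-solution within $O_\beta(\varepsilon^{-2})$ iterations.

## 4 Communication Analysis

From now on there are two processors, Alice and Bob. We begin with a discrete problem.

Let $T$ be odd. Let $Z_0,\dots,Z_{T+1}$ be disjoint *layers* of $W$ *names* each, and draw the *true names* $z_j\in Z_j$ independently and uniformly. For $j=1,\dots,T+1$, list $j$ consists of $n$ pairs from $Z_{j-1}\times Z_j$. It holds $(z_{j-1},z_j)$ at a uniformly random position and independent uniform pairs elsewhere. Alice receives the odd lists, Bob receives the even lists, and both receive $z_0$.

An input is *regular* if the only repetitions of names in the lists are the planted ones. An input is irregular with probability at most $2n^2(T+2)/W$. On a regular input, $z_j$ is the only name of layer $j$ that both players hold, for $1\le j\le T$.

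**Proposition 4.1.** *Suppose the players alternate $M<T$ messages, Alice first, with at most $C$ bits in total. A guess for $z_T$ read from the transcript is correct with probability at most $1/W+\sqrt{2MC/n}$.*

*Proof.* By averaging, fix the shared randomness. Let $A(m_{\le t}|z)$ be the probability, over Alice's input given $z=(z_j)$, that she sends her messages in $m_{\le t}$ upon receiving Bob's. Define $B$ likewise. The inputs are independent given $z$, so the law of $(z,m)$ is $P=uAB$, where $u$ is the uniform law of $z$.

Define a substitute for Alice whose message at odd time $t$ has the kernel

$$\frac{\mathbb E[A(m_{\le t}|z)\mid z_{\le t}]}{\mathbb E[A(m_{<t}|z)\mid z_{\le t}]}.\tag{2}$$

The expectations are under $u$. If the denominator vanishes, the substitute sends any legal message. Let $A'$ be the product of these kernels, and define $B'$ likewise. Consider the laws

$$Q=uA'B',\qquad P_A=uAB',\qquad P_B=uA'B.$$

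Under $Q$ the transcript depends on $z$ only through $z_{\le M}$, so the guess is correct with probability $1/W$.

Under $P_A$, the factors of $B'$ up to time $t$ involve only $z_{\le t}$. Hence (2) is the conditional law of $m_t$ given $(m_{<t},z_{\le t})$. With informations computed under $P_A$, we get

$$\mathrm{KL}(P_A\|Q)=\sum_{t\text{ odd}}I(m_t;z_{>t}\mid m_{<t},z_{\le t})\le\sum_{t\text{ odd}}I(m_{\le t};z_{>t}\mid z_{\le t}).$$

We may generate Alice's lists with independent uniform entries and then read $z_0,\dots,z_T$ at random positions. Apart from the independent name $z_{T+1}$, the sequence $z_{>t}$ is read from lists $t+2,t+4,\dots$. The tuple of positions in these lists is independent of the lists, $z_{\le t}$ and $m_{\le t}$ taken together.

The $n$ cyclic shifts of any fixed tuple of positions select $n$ tuples of entries, which are mutually independent given $z_{\le t}$. Their informations with $m_{\le t}$ therefore sum to at most $H(m_{\le t})\le C$. Averaging over the positions bounds each term above by $C/n$. The same argument applies to $P_B$ at even times.

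Let $\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}$. Recall that $\mathsf h$ is a metric, that $\mathsf h^2\le\mathrm{KL}/2$, and that total variation distance is at most $\sqrt2\,\mathsf h$. Since $PQ=P_AP_B$ pointwise,

$$\mathsf h^2(P,Q)=\mathsf h^2(P_A,P_B)\le\mathrm{KL}(P_A\|Q)+\mathrm{KL}(P_B\|Q)\le MC/n.\qquad\square$$

We next turn the lists into smooth functions. Entropy will later add a restoring force outside a box, so we allow for such a force now.

**Definition.** Let $\mathcal B=\prod_c[-R_c,R_c]$. A point $y$ is *$\delta$-stationary for $f$ relative to $\mathcal B$* if $|\nabla f(y)+\xi|\le\delta$ for some $\xi$ such that $\xi_cy_c\ge0$ for all $c$, and $\xi_c=0$ whenever $|y_c|\le R_c$.

The point $y$ need not lie in $\mathcal B$. If $y'$ is obtained from such a point by replacing some coordinates with values in their intervals $[-R_c,R_c]$, then

$$\langle\nabla f(y),y-y'\rangle\le\delta|y-y'|.\tag{3}$$

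**Names and registers.** Given integers $L$ and $D$, put $T=2^{L+1}-1$, $n=\lfloor e^{D/40}\rfloor$ and $W=n^4$, and assume $T\le n$. Identify the names in layers $1,\dots,T$ with vectors in $\{\pm D^{-1/2}\}^D$ whose pairwise inner products are at most $1/2$. A greedy choice supplies $e^{D/8}\ge TW$ such vectors, by Hoeffding's inequality. Distinct names are at distance at least $1$.

Number the nodes of the complete binary tree of height $L$ in postorder, $1,\dots,T$. Leaves have level $0$. If $j$ has left child $l$ and right child $r$, then $r=j-1$, and the first leaf in the subtree of $r$ is $l+1$.

A *register* is a vector in $\mathbb R^D$. Each level below $L$ has two registers, one shared by its left children and one by its right children. The root has its own. We write $p_\mu$ for register $\mu$, and $p_j$ for the register used by node $j$. The actual variable is

$$y=(y_\mu)\in\mathbb R^d,\qquad d=(2L+1)D,\qquad y_\mu=2^{s/2}p_\mu\ \text{ at level }s.$$

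Let $\mathcal B$ have half-widths $R_c=2^{s/2}D^{-1/2}$ at level $s$. Then $\sum_cR_c^2\le3\cdot2^L$.

**The reward.** Fix smooth nonincreasing functions $a,b:[0,\infty)\to[0,1]$. We require $a=1$ on $[0,1/64]$ and $a=0$ on $[1/32,\infty)$. We require $b'\le-1$ on $[1/64,1/32]$ and $b=0$ on $[1/16,\infty)$. Put

$$a_z(p)=a(|p-z|^2),\quad A_j=\sum_{z\in Z_j}a_z(p_j),\quad B_j=\sum_{z\in Z_j}b(|p_j-z|^2),\quad\Gamma_z(p)=e^{-|p-z|^2}.$$

The bumps of distinct names have disjoint supports. Let $\pi$ be the partial map that sends the first name of a listed pair to the second, using the first occurrence in case of repetition. We set $\Gamma=0$ when its index is undefined. Let

$$g_s=(3/2)^s,\qquad w_s=12\cdot2^s-9g_s,\qquad\text{so that }w_s=2w_{s-1}+3g_s.$$

For a leaf, define $U_j[t]=\Gamma_t(p_j)$. For a node $j$ of level $s\ge1$ with children $l,r$, define

$$\begin{aligned}U_j[t]={}&g_{s-1}(B_l+B_r)+\sum_{z\in Z_r}a_z(p_r)\big(2w_{s-1}+g_s\Gamma_{\pi(z)}(p_j)\big)\\&+(1-A_r)\Big\{\sum_{z\in Z_l}a_z(p_l)\big(w_{s-1}+U_r[\pi(z)]\big)+(1-A_l)U_l[t]\Big\}.\end{aligned}\tag{4}$$

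The parameter $t$ is the name toward which the first leaf of the subtree is guided. Once a node's register holds a name of its layer, the reward for its subtree is paid in full, and the lower registers can be reused. By induction, $0\le U_j[t]\le w_s$. Put $U=U_T[\pi(z_0)]$.

**Proposition 4.2.** *There is an absolute constant $K_0$ such that, for every partial map $\pi$ and all registers $\mu,\mu'$ of levels $s\le s'$,*

$$|\nabla_{p_\mu}U|\le K_02^s,\qquad\|\nabla_{p_\mu}\nabla_{p_{\mu'}}U\|\le K_02^s.$$

*Moreover, $\nabla_{p_\mu}U=\sum_zc_z(p_\mu-z)$, a sum over names with $\sum_z|c_z|\le K_02^s$.*

*Proof.* Near any point, each sum in (4) has at most one nonzero term. The function $U_j$ depends only on $p_j$ and on registers of lower level. We follow the derivatives upward through the tree.

If $j$ has level $s$, then $p_\mu$ enters only through a term $g_s\Gamma$, with coefficient in $[0,1]$. The bounds hold because $g_s\le2^s$. If $j$ has level $s+1$, they follow from the product rule, since all the values in (4) are $O(2^s)$. At every higher level,

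$$\nabla_{p_\mu}U_j=(1-A_r)A_l\,\nabla_{p_\mu}U_r+(1-A_r)(1-A_l)\,\nabla_{p_\mu}U_l.$$

The two coefficients are nonnegative and sum to at most $1$, so the first-order bounds are preserved. The second-order bound is also preserved, except at the single level $s'+1$, where the coefficients depend on $p_{\mu'}$. Differentiating them there adds $O(2^s)$. □

**The penalties.** Let $\mathcal K^A_\mu$ be the convex hull of $0$ and the names that Alice holds in the layers using register $\mu$. Put

$$\Pi_A=10(K_0+1)\sum_\mu2^{\,\mathrm{level}(\mu)}\operatorname{dist}(p_\mu,\mathcal K^A_\mu)^2,$$

define $\Pi_B$ likewise, and let $f=\Pi_A+\Pi_B-U$.

The reward is affine in the terms $\Gamma$, and each such term uses only one list. Hence $U=U^A+U^B-U^0$, where the three terms use only Alice's pointers, only Bob's pointers, and no pointers. So $f=f_A+f_B$, where Alice knows $f_A=\Pi_A-U^A$ and Bob knows $f_B=\Pi_B-U^B+U^0$.

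In the variable $y$, Proposition 4.2 bounds the Hessian blocks of a reward by $K_02^{-|s-s'|/2}$. These bounds have bounded row sums. The squared distance to a convex set has the 2-Lipschitz gradient $2(p-\operatorname{proj}p)$. Thus, for an absolute constant $K\ge1$,

$$\nabla f_A,\nabla f_B\text{ are }K\text{-Lipschitz},\qquad|\partial_cf_A(y)|,\ |\partial_cf_B(y)|\le K(|y_c|+R_c).\tag{5}$$

**Proposition 4.3.** *On a regular input, every point that is $\frac1{50}$-stationary for $f$ relative to $\mathcal B$ satisfies $|p_T-z_T|^2\le1/32$.*

*Proof.* Let $p$ be a register of level $s$, and let $z$ be a name or $0$. Since $2^{s/2}\le g_s$, inequality (3) gives

$$\langle\nabla_pf,\,p-z\rangle\le g_s|p-z|/50.\tag{6}$$

*False names play no role.* Suppose $p$ is at distance $\Delta\ge1/4$ from one of its two hulls. Then $|p|\le5\Delta$. Both hulls contain $0$, so

$$\langle\nabla_pf,p\rangle\ge2^s\big(20(K_0+1)\Delta^2-K_0|p|\big)\ge2^s|p|.$$

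This contradicts (6). Hence $p$ is at distance less than $1/4$ from both hulls, and $|p|\le5/4$.

A false name is missing from one player's lists, so it is at distance at least $1/2$ from that player's hull. Its bumps therefore vanish near $p$. In a neighborhood of our point, only true names occur in (4). In particular, every term $\Gamma$ for a node $j$ is centered at $z_j$.

*Descending the tree.* Call a node $j$ *open* if the following two conditions hold.

1. $|p_j-z_j|^2>1/32$.
2. Near our point, $U$ equals $U_j$ plus a constant plus the terms $gB$ of the children of the proper ancestors of $j$.

If the conclusion fails, the root is open. We show that every open node has an open child, which is absurd. Note that the penalties contribute nonnegatively to the left side of (6) when $z$ is a true name of that register, because they are convex and vanish at $z$.

Let $j$ be an open node of level $s\ge1$, and let $i$ be one of its children. The register $p_i$ enters $U$ only through $A_i$, $B_i$ and $\Gamma_{z_i}(p_i)$. Each is a nonincreasing function of $|p_i-z_i|$. Since $0\le U_l,U_r\le w_{s-1}$, expression (4) is nondecreasing in each of the three. If $|p_i-z_i|^2\in[1/64,1/32]$, the term $B_i$ alone contributes at least $g_{s-1}|p_i-z_i|/4$ to the left side of (6), a contradiction. So $|p_i-z_i|^2$ lies outside this interval, and each of $A_l,A_r$ is locally constant with value $0$ or $1$.

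If $A_r=0$, then (4) shows that $r$ is open when $A_l=1$, and that $l$ is open when $A_l=0$.

The remaining cases are that $A_r=1$ or that the open node $j$ is a leaf. In both, $p_j$ enters $U$ only through $g_s\Gamma_{z_j}(p_j)$ and possibly $g_sB_j$. The distance $\Delta=|p_j-z_j|$ lies in $[1/8,9/4]$, where $2\Delta e^{-\Delta^2}>1/50$. This contradicts (6). □

**Proposition 4.4.** *Suppose $200T(C+D)\le n$. Consider a protocol with at most $C$ bits that, on every input, with probability at least $1/2$, lets a player find a point within $1/50$ of a $\frac1{50}$-stationary point of $f$ relative to $\mathcal B$. It has at least $T/2-1$ rounds.*

*Proof.* Otherwise, replace each round by two alternating messages. Let the player then announce, with $D$ bits, the name nearest to the root register of the point found. This uses fewer than $T$ messages. By Proposition 4.3, the announced name is $z_T$ with probability at least $1/2-2(T+2)/n^2$. By Proposition 4.1, this probability is at most $1/W+1/10$, a contradiction. □

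The construction has a consequence for smooth optimization in general.

**Corollary 4.5.** *Consider functions on $\mathbb R^d$ with 1-Lipschitz gradient and $f(0)-\inf f\le1$. For some $d=O(\log(1/\varepsilon)\log(N/\varepsilon))$, any randomized algorithm that queries values and gradients at $N$ points per round needs $\Omega(\varepsilon^{-2})$ rounds to find a point with $|\nabla f|\le\varepsilon$ with probability $1/2$.*

*Proof.* Our function has $f(0)-\inf f\le12\cdot2^L$. Use $\lambda^2f(y/\lambda)/(2K)$, where $\lambda^2=1/(12\cdot2^L)$ and $L$ is maximal with $\lambda\ge100K\varepsilon$. Then $T=\Theta(\varepsilon^{-2})$.

Both players simulate the algorithm. To answer a query, they disclose $\pi$ at $z_0$ and at each name within $1/4$ of a register. For each register, each player also discloses at most $D+1$ of their names whose hull with $0$ contains the projection onto their full hull. These exist by Carathéodory's theorem. The data determine the value and gradient exactly and take $O(LD^2)$ bits. Proposition 4.4 applies with $D$ a large multiple of $\log(N/\varepsilon)$. □

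For $N=1$, this matches gradient descent in dimension $O(\log^2(1/\varepsilon))$.

## 5 Distributed Optimization

We now realize a pair of smooth functions by a graphical model. Divide the $k$ spins into $d$ nonempty classes of sizes $N_c$. Let $\bar x_c$ be the average of $x$ over class $c$, and put $(\mathsf Ex)_c=\sqrt{N_c}\,\bar x_c$. The map $\mathsf E$ has norm $1$ and sends $[-1,1]^k$ onto $Y=\prod_c[-\sqrt{N_c},\sqrt{N_c}]$.

**Proposition 5.1.** *Let $f_A,f_B$ be functions on $Y$ with $\frac16$-Lipschitz gradients, whose $c$-th partial derivatives are bounded by $\sqrt{N_c}/4$. Without communicating, the players can build a model satisfying Assumption 2.2 with $\beta=2$ that has the following property. For every $\varepsilon$-solution, $\mathsf Ex$ is within $2\varepsilon\sqrt k$ of a point of $Y$ that is $4\varepsilon\sqrt k$-stationary for $f_A+f_B$ relative to $Y/2$.*

*Each part is a triangle. If $d\log(3000/\varepsilon)\le10^{-6}\varepsilon^2k$, each part can be a single vertex.*

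*Proof.* We describe Alice's part. Bob's is built in the same way.

*The model.* Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=\min\{1/(1-s^2),4/3\}$. Thus $\varphi'=\operatorname{atanh}$ on $[-\frac12,\frac12]$. Put

$$G(x)=G_A(x)=\tfrac12\sum_cN_c\varphi(\bar x_c)-f_A(\mathsf Ex).$$

As a function of $\mathsf Ex$, this is $\frac13$-strongly convex with $\frac56$-Lipschitz gradient. Also $|\partial_iG|\le11/12$. The divergence $\mathcal D(x,\tau)=G(x)-G(\tau)-\langle\nabla G(\tau),x-\tau\rangle$ therefore satisfies

$$\tfrac16|\nabla G(x)-\nabla G(\tau)|^2\le\mathcal D(x,\tau)\le\tfrac12|\mathsf Ex-\mathsf E\tau|^2.\tag{7}$$

Let $\mathcal N\subset[-1,1]^k$ consist of the vectors that are constant on classes, with values in a grid of spacing $\varepsilon/1000$. Then $|\mathcal N|\le(3000/\varepsilon)^d$. Alice has a *hub* variable with states $\tau\in\mathcal N$, adjacent to all the spins, with

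$$J_i(\tau)=\partial_iG(\tau),\qquad\log\psi(\tau)=G(\tau)-\langle\nabla G(\tau),\tau\rangle.$$

In the triangle version there are two more variables with the same states and trivial vertex potentials. Each edge of the triangle has potential matrix $I+\kappa\mathbf1\mathbf1^\top$, with $\kappa>0$ small.

*The hub's belief.* By Theorem 2.1, an $\varepsilon$-solution is a BP fixed point of the model with additional fields $\rho$. Write the hubs' messages to spin $i$ as $\exp(u^A_i\sigma_i)$ and $\exp(u^B_i\sigma_i)$. Let $h=u^B+\rho$, and let $q$ be the belief of Alice's hub. Coordinatewise, the BP equations give

$$x=\tanh(h+u^A)=\mathbb E_q\tanh(h+\nabla G(\tau)).\tag{8}$$

Define $\ell(\tau)=\log\psi(\tau)+\sum_i\log2\cosh(h_i+J_i(\tau))$. We claim that

$$\mathbb E_q[\max\ell-\ell(\tau)]\le10^{-6}\varepsilon^2k.\tag{9}$$

For a single vertex, $q\propto e^\ell$. The left side is then at most $\log|\mathcal N|$, and (9) follows from the hypothesis.

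For a triangle, put $\omega=e^{\ell-\max\ell}$. As on any single cycle (Weiss 2000), the two messages entering the hub from the triangle are positive eigenvectors. Their matrix is $(I+\kappa'\mathbf1\mathbf1^\top)\operatorname{diag}\omega$, where $I+\kappa'\mathbf1\mathbf1^\top$ is the cube of the edge matrix. So both are proportional to $1/(\mu-\omega)$, where $\mu>1$ is determined by $\kappa'\sum_\tau\omega/(\mu-\omega)=1$. In particular, $\mu-1\le\kappa'|\mathcal N|$. Comparing with a state at which $\omega=1$ gives, for $\omega(\tau)<1$,

$$q(\tau)\le\omega\Big(\frac{\mu-1}{\mu-\omega}\Big)^2\le\frac{\omega(\mu-1)}{1-\omega}.$$

Since $-\omega\log\omega\le1-\omega$, the left side of (9) is at most $\kappa'|\mathcal N|^2$. A small enough $\kappa$ gives (9) for every $h$.

*The message is nearly $\nabla G$.* Let $\Omega(v)=\langle h,v\rangle+\sum_iH(v_i)+G(v)$ on $[-1,1]^k$. It is $\frac16$-strongly concave, and its maximizer satisfies $x^*=\tanh(h+\nabla G(x^*))$. Since $\log2\cosh s=\max_v[sv+H(v)]$, we have

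$$\ell(\tau)=\max_v[\Omega(v)-\mathcal D(v,\tau)].$$

By (7),

$$\Omega(x^*)-\ell(\tau)\ge\min_v\Big[\frac{|v-x^*|^2}{12}+\frac{|\nabla G(v)-\nabla G(\tau)|^2}6\Big]\ge\frac{|\nabla G(\tau)-\nabla G(x^*)|^2}{18}.$$

Taking $v=x^*$ and the grid point nearest to its class averages also gives $\Omega(x^*)-\max\ell\le\frac12\cdot10^{-6}\varepsilon^2k$. Together with (9), this yields

$$\mathbb E_q|\nabla G(\tau)-\nabla G(x^*)|^2\le\zeta^2,\qquad\zeta^2=27\cdot10^{-6}\varepsilon^2k.$$

Now (8) gives $|x-x^*|\le\zeta$. On $[h_i-1,h_i+1]$, the derivative of $\tanh$ varies by a factor of at most $e^4$. So (8) also gives $|u^A-\nabla G(x^*)|\le e^4\zeta$. Hence $|u^A-\nabla G_A(x)|\le56\zeta\le\frac12\varepsilon\sqrt k$.

*Stationarity.* Adding the same estimate for Bob, we obtain

$$\operatorname{atanh}x=\nabla G_A(x)+\nabla G_B(x)+\rho',\qquad|\rho'|\le2\varepsilon\sqrt k.$$

With $f=f_A+f_B$, the sum of the two gradients equals $\theta_c=\varphi'(\bar x_c)-N_c^{-1/2}\partial_cf(\mathsf Ex)$ on class $c$. Put

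$$y_c=\sqrt{N_c}\tanh\theta_c,\qquad\xi_c=\sqrt{N_c}\,\big(\theta_c-\varphi'(\tanh\theta_c)\big).$$

Then $|y-\mathsf Ex|\le|\rho'|$. The number $\xi_c$ vanishes when $|y_c|\le\sqrt{N_c}/2$, and otherwise has the sign of $y_c$. Finally,

$$\partial_cf(\mathsf Ex)+\xi_c=\sqrt{N_c}\,\big(\varphi'(\bar x_c)-\varphi'(\tanh\theta_c)\big).$$

So $|\nabla f(y)+\xi|\le(\frac43+\frac13)|y-\mathsf Ex|\le4\varepsilon\sqrt k$. □

We can now prove the main result.

**Theorem 5.2.** *There are absolute constants $c,C_0,\varepsilon_0>0$ such that the following hold for two processors, $\beta=2$ and $\varepsilon<\varepsilon_0$.*

1. *If $k\ge C_0\log^2(1/\varepsilon)$, every protocol that finds an $\varepsilon$-solution with at most $\exp(ck/\log(1/\varepsilon))$ bits has at least $c\,\varepsilon^{-2}$ rounds.*
2. *If $k\ge C_0\varepsilon^{-2}\log^3(1/\varepsilon)$, every protocol that does so with at most $\exp(c\,\varepsilon^2k/\log^2(1/\varepsilon))$ bits has at least $c\,\varepsilon^{-2}$ rounds, even when each part is a single vertex.*

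*Proof.* Let $L$ be maximal with $24K\varepsilon\sqrt{24\cdot2^L}\le1/50$, so that $T=\Theta(\varepsilon^{-2})$. For the two parts of the theorem, take respectively

$$D=\Big\lfloor\frac k{4L+2}\Big\rfloor\qquad\text{and}\qquad D=\Big\lfloor\frac{10^{-6}\varepsilon^2k}{(2L+1)\log(3000/\varepsilon)}\Big\rfloor.$$

In both cases $d\le k/2$. If $C_0$ is large and $c$ is small, the stated numbers of bits satisfy $200T(C+D)\le n$.

Put $\lambda^2=k/(24\cdot2^L)$. Since $\sum_c4\lambda^2R_c^2\le k/2$, we can choose positive integers $N_c\ge4\lambda^2R_c^2$ with sum $k$. Then $\lambda\mathcal B\subseteq Y/2$. By (5), the functions $\lambda^2f_A(y/\lambda)/(6K)$ and $\lambda^2f_B(y/\lambda)/(6K)$ satisfy the hypotheses of Proposition 5.1.

The players build that model and run the protocol. When it succeeds, $\mathsf Ex/\lambda$ is within $2\varepsilon\sqrt k/\lambda$ of a point that is $(24K\varepsilon\sqrt k/\lambda)$-stationary for $f$ relative to $\mathcal B$. Both quantities are at most $1/50$. Proposition 4.4 gives at least $T/2-1$ rounds. □

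Part 2 covers the setting of the convex relaxation method. The potentials at the separator can even be made public. To do so, subdivide each edge by a private spin, joined to the separator by an Ising coupling of strength $1$. Summing out that spin produces any $J_i(\tau)\in(-1,1)$, up to a factor that is absorbed in $\psi(\tau)$. The BP equations for the original variables are unchanged. On these models Su's partially synchronized method exchanges $O(k)$ numbers per iteration, and its $O(\varepsilon^{-2})$ iterations are optimal.

**Corollary 5.3.** *After enlarging $C_0$, if $k\ge C_0\log^2(1/\varepsilon)$, every protocol sends $\Omega(k\varepsilon^{-2}/\log(1/\varepsilon))$ bits, however many rounds it uses.*

*Proof.* We use the standard simulation of interaction by tables. Let the protocol send $C$ bits, and cut its transcript into blocks of $b=\lfloor ck/(2\log(1/\varepsilon))\rfloor$ bits. For each block, Alice sends her move at each of the fewer than $2^b$ positions that could arise within it. Bob simulates the block and returns it.

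The new protocol has $2\lceil C/b\rceil$ rounds. If this number were below $c\,\varepsilon^{-2}$, the new protocol would send at most $\varepsilon^{-2}2^{b+1}\le\exp(ck/\log(1/\varepsilon))$ bits. That contradicts Theorem 5.2. □

For a separator of constant size, we replace the tree of registers by a clock.

**Theorem 5.4.** *There is an absolute $c>0$ such that, for $k=4$, $\beta=2$ and all small $\varepsilon$, finding an $\varepsilon$-solution requires at least $\varepsilon^{-c}$ bits.*

*Proof.* Use the lists of Section 4 with $n$ large, $W=n^4$, and $T$ an odd integer of order $n^{1/3}$. Identify the names in each layer with $10,20,\dots,10W$. The four variables are a clock $\theta$, a switch $\eta$, and $p=(p_0,p_1)$.

*A hidden curve.* Define a smooth curve $p^*(\theta)$ that starts at $(z_0,0)$ and makes $2T$ moves. Move $2j-1$ takes coordinate $j\bmod2$ from $0$ to $z_j$. Move $2j$ takes the other coordinate from $z_{j-1}$ to $0$. Move $m$ follows a fixed profile during $[m-\frac23,m-\frac13]$, and the curve rests at all other times.

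During move $m$, one coordinate $p_{\rm rest}$ holds a true name. The other, $p_{\rm mov}$, equals a public function $\lambda_m(\theta)$ times that name's partner in list $\lceil m/2\rceil$. The function $\lambda_m$ is constant before and after the move.

Let $\chi$ be smooth and nondecreasing, equal to $s^2$ on $[0,2]$ and constant on $[4,\infty)$. Let $\chi_0\ge0$ be smooth, equal to $1$ on $[0,2]$ and $0$ on $[4,\infty)$. Let $d_A,d_B$ be the distances from $p_{\rm rest}$ to the names that each player holds in the resting layer. In layer $0$ both use only $z_0$. Put

$$G_m=\tfrac12\chi(d_A)+\tfrac12\chi(d_B)+\sum_{(z,z')}\chi_0(|p_{\rm rest}-z|)\,(p_{\rm mov}-\lambda_m(\theta)z')^2.$$

The sum runs over the pairs of the list, written with $z$ in the resting layer. On a regular input, $G_m<2$ forces $p_{\rm rest}$ to be within $2$ of the true name. So for $\theta\in[m-\frac43,m+\frac13]$, we have $\min\{G_m,2\}=\min\{|p-p^*(\theta)|^2,2\}$.

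Combine the $G_m$ by a public smooth partition of unity subordinate to these intervals. Extend the last interval to $+\infty$, and include $G_0=|p-(z_0,0)|^2$ on $(-\infty,\frac13]$, with weight $1$ for $\theta\le0$. The result $G$ is a sum of one term known to each player, and

$$G=|p-p^*(\theta)|^2\quad\text{wherever }G<2\text{ or }\theta\le0.\tag{10}$$

*The function.* Let $R=20W$ and $\gamma=1/(100R)$. Write $\eta_+=\max\{\eta,0\}$ and $\theta_-=\max\{-\theta,0\}$. On $[-2R,2R]^4$, define

$$f=\eta_+^2\big(G-\tfrac12-\gamma\theta\big)+\tfrac14\eta_+^4+\tfrac12\gamma\theta+\theta_-^2\big(G+(\eta-1)^2\big).$$

This splits as $f_A+f_B$, where the gradients of the two terms and their Lipschitz constants are bounded by $n^{O(1)}$. We have

$$\begin{aligned}\nabla_pf&=(\eta_+^2+\theta_-^2)\nabla_pG,\\\partial_\eta f&=\eta_+(2G-1-2\gamma\theta+\eta_+^2)+2\theta_-^2(\eta-1),\\\partial_\theta f&=\tfrac12\gamma-\gamma\eta_+^2+(\eta_+^2+\theta_-^2)\partial_\theta G-2\theta_-\big(G+(\eta-1)^2\big).\end{aligned}$$

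Let $\delta$ be a sufficiently large fixed power of $1/n$. Consider a point that is $\delta$-stationary relative to $[-R,R]^4$, with force $\xi$. Note that $|2\gamma\theta|\le0.04$.

1. We have $\max\{\eta_+,\theta_-\}>\delta^{1/3}$. Otherwise $\partial_\theta f\ge\gamma/4$ and $\xi_\theta\ge0$, which is impossible.
2. Identity (10) holds near the point. This is clear if $\theta<0$. If $\theta\ge0$, then $\eta>\delta^{1/3}$ and $\xi_\eta\ge0$, so the $\eta$ equation gives $G<1$.
3. Applying (3) in the direction $p-p^*(\theta)$ gives $|p-p^*(\theta)|\le\delta^{1/3}$. Hence $G$ and $|\partial_\theta G|$ are at most $n^{O(1)}\delta^{1/3}$.
4. We have $\eta>0.9$. Otherwise $\partial_\eta f\le-0.1\eta_+-0.2\theta_-^2<-\delta$ and $\xi_\eta\le0$.
5. Consequently $\partial_\theta f\le-\gamma/4$. So $\xi_\theta>0$, which forces $\theta>R>2T$.

Thus $p$ is within $\delta^{1/3}$ of the end of the curve, which reveals $z_T$.

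Rescale the cube to $[-1,1]^4$, divide $f$ by a suitable power of $n$, and apply Proposition 5.1 with $d=k=4$. If $\varepsilon$ is at most a sufficiently large fixed power of $1/n$, any $\varepsilon$-solution reveals $z_T$ on regular inputs. A protocol with at most $T/4$ bits, followed by an announcement of $z_T$, would have fewer than $T$ messages. By Proposition 4.1, its success probability would tend to $0$. Taking $n$ to be a small fixed power of $1/\varepsilon$ completes the proof. □

## 6 Discussion

In the range of Theorem 5.2, exchanging first-order information on the separator is optimal in rounds, and optimal in bits up to logarithmic factors. Momentum, higher derivatives and additional local work cannot improve the worst-case number of synchronizations. Proposition 2.3 and Theorem 5.4 show that a small separator, which makes exact inference cheap to distribute, does not do the same for the Bethe approximation.

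The lower bounds concern processors that hold private potentials and solve their own equations exactly. They do not cover a criterion that also permits errors of size $\varepsilon$ inside the parts. The hard models have variables with very large alphabets. Some large input is unavoidable, since a short one could simply be transmitted, but it would be interesting to obtain the same bounds for binary models of bounded degree. Two quantitative questions also remain: the gap of $\log^2(1/\varepsilon)$ in the number of bits, and the exact exponent of $\varepsilon$ for each fixed separator size.
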